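\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{On the Robustness of Hedge to Adversarial Corruption:\\ A Short Proof by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits prediction with expert advice when stochastic losses are subject to
adversarial corruption. Ito (2021) proved that Hedge with a decreasing learning rate has the optimal
regret $O\big(\frac{\log N}{\Delta}+\sqrt{\frac{C\log N}{\Delta}}\big)$ for $N$ experts,
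gap $\Delta$ and corruption level $C$. We give a self-contained proof of about one page, for the same
algorithm, under the same hypothesis, and with smaller constants. The proof represents all the
distributions played by Hedge through a single Gumbel perturbation. The usual worst-case argument
then goes through with the horizon replaced by the number of rounds in which the perturbed leader
differs from the comparator. It needs no entropy estimate, no tail sum and no auxiliary parameter.
We also give a short, self-contained proof of the matching lower bound.
\end{abstract}

\section{Introduction}

We study prediction with expert advice, or the \emph{expert problem}. In round $t$, a player commits to a
distribution $p_t$ on $[N]=\{1,\dots,N\}$ and then sees a loss vector $\ell_t\in[0,1]^N$.
The regret and the pseudo-regret against an expert $i^*$, and the total weight given to the other
experts, are
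\begin{equation}\label{eq:regret}
  R_{Ti^*}=\sum_{t=1}^T\big(\ell_t^\top p_t-\ell_{ti^*}\big),\qquad
  \bar R_{Ti^*}=\E[R_{Ti^*}],\qquad
  Q_{Ti^*}=\sum_{t=1}^T(1-p_{ti^*}).
\end{equation}

The optimal regret has order $\sqrt{T\log N}$ for adversarial losses \citep{cesa2006}, and order
$(\log N)/\Delta$ for i.i.d.\ losses with gap $\Delta$. Hedge with a learning rate of order
$\sqrt{(\log N)/t}$, known as \emph{decreasing Hedge}, attains both \citep{mourtada2019}.
\citet{ito2021} determined what happens between these two regimes. The main theorem of that paper
(Theorem~3; we use the numbering of the arXiv version) says that, under a self-bounding constraint with
gap $\Delta$ and corruption level $C$, Hedge with $\eta_t=\sqrt{8(\log N)/t}$ satisfies
\begin{equation}\label{eq:ito}
  \bar R_{Ti^*}\le 33+\frac{100\log N}{\Delta}+10\sqrt{\frac{C\log N}{\Delta}}.
\end{equation}
The same paper obtains this rate for algorithms with second-order bounds and proves a matching lower bound.

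The difficulty in \eqref{eq:ito} is the cost of lowering the learning rate. The known proof starts from
the regret bound for follow-the-regularized-leader, in which this cost is a weighted sum of the
entropies of the $p_t$. It bounds each entropy by a nonlinear function of $1-p_{ti^*}$ and subtracts
$\lambda$ times the self-bounding constraint. It then maximizes each summand, splits the resulting series at
a time depending on $\lambda$ and $\Delta$, estimates an exponential tail, and optimizes $\lambda$.

Our contribution is a proof that needs none of these steps. We draw one vector of Gumbel variables and use it
in every round, so that the perturbed leader $I_t$ has distribution $p_t$. Measured relative to $i^*$,
lowering the learning rate costs nothing in a round with $I_t=i^*$. If there are $M$ other rounds, the
worst case is that they are the first $M$, and then their cost is proportional to $\sqrt M$. Since $M$ has mean
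$Q_{Ti^*}$, the Cauchy--Schwarz inequality gives
\[
  R_{Ti^*}\le\sqrt{38\,Q_{Ti^*}\log N}+8\log N\qquad\text{for every loss sequence.}
\]
Solving a quadratic inequality now yields \eqref{eq:ito}. Algorithms with second-order bounds satisfy an
inequality of the same form, so one final step serves both classes of algorithms, which
\citet{ito2021} treats separately. Table~\ref{tab} compares the statements.
The lower bound for multi-armed bandits in that paper is a separate result and is not considered here.

\begin{table}[t]
\centering
\caption{Regret bounds for the expert problem under a self-bounding constraint, with $K=(\log N)/\Delta$}
\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
 & Upper bound (decreasing Hedge) & Lower bound\\
\midrule
\citet{ito2021} & $33+100K+10\sqrt{CK}$ & $\Omega\big(\min\{K+\sqrt{CK},\sqrt{T\log N}\}\big)$\\[2pt]
This paper & $64K+7\sqrt{CK}$ & $\frac1{72}\min\{K+\sqrt{CK},\sqrt{T\log N}\}$\\
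 & [Theorem~\ref{thm:main}] & [Theorem~\ref{thm:lower}]\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

Hedge is due to \citet{freund1997}. \citet{mourtada2019} analyzed its decreasing version for stochastic
losses by a concentration argument. \citet{amir2020} allowed corruption and proved a bound of
$O((\log N)/\Delta+C)$ on the regret measured with uncorrupted losses. Their proof and that of
\citet{ito2021} are the closest predecessors of ours. Both estimate the entropy round by round and sum an
exponentially decaying remainder. The entropies can be summed more quickly by concavity, as in
\citet{ito2022}, but this introduces a factor logarithmic in $T$, which \eqref{eq:ito} does not allow.
\citet{shibukawa2026} recently studied the self-bounding regime for heavy-tailed losses, obtaining optimal
rates with entropic regularization when the moment parameters are known.

The passage from a bound in terms of the player's own weights to a gap-dependent bound is the
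self-bounding technique \citep{gaillard2014,wei2018,zimmert2021}. Our Lemma~\ref{lem:self} is Theorem~4 of
\citet{ito2021}, up to a correction noted in Remark~\ref{rem:constant}. We prove it by solving a quadratic
inequality, as \citet{gaillard2014} do in the uncorrupted case.

The perturbation tools that we use are classical. \citet{kalai2005} analyze follow-the-perturbed-leader
with one perturbation shared by all rounds, and \citet{hutter2005} do so for decreasing learning rates.
The equivalence of Hedge with Gumbel perturbations is folklore; see \citet{abernethy2014}, from whom we also
take the expected perturbed maximum as a potential and the splitting of its increment into two parts.
These worst-case analyses charge the largest perturbation in every round.
For bandits, \citet{honda2023} express the penalty through the difference between the perturbations of the
chosen arm and the optimal arm, and estimate its expectation in each round.
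Our new step is to sum over rounds \emph{before} averaging over the shared perturbation, counting only the
rounds in which the leader is not $i^*$. We are not aware of an earlier proof of \eqref{eq:ito} along these lines.

\section{Problem setting}

Throughout, $N\ge2$, logarithms are natural, and $L=\log N$. The environment may be random, and $\ell_t$
may depend on the history and on $p_t$. We use the same hypothesis as \citet{ito2021}.

\begin{definition}[Self-bounding constraint \citep{zimmert2021}]
Let $\Delta\in(0,1]$ and $C\ge0$. An environment satisfies the $(i^*,\Delta,C,T)$
\emph{self-bounding constraint} if every algorithm has
\begin{equation}\label{eq:sb}
  \bar R_{Ti^*}\ge\Delta\,\E[Q_{Ti^*}]-C.
\end{equation}
\end{definition}
\noindent None of the four parameters is revealed to the player.

\begin{example}[Corrupted stochastic losses]
Let the vectors $\ell'_t$ be drawn afresh in each round from a fixed distribution with
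$\E[\ell'_{ti}-\ell'_{ti^*}]\ge\Delta$ for all $i\ne i^*$. The pseudo-regret measured with $\ell'_t$ is at least
$\Delta\,\E[Q_{Ti^*}]$. If an adversary replaces $\ell'_t$ by $\ell_t$, with
$\E\sum_t\|\ell_t-\ell'_t\|_\infty\le C/2$, the two ways of measuring pseudo-regret differ by at most $C$.
Hence \eqref{eq:sb} holds.
\end{example}

\section{Regret upper bound}

\subsection{Known facts on perturbations and self-bounding}

Hedge with learning rates $\eta_t>0$ plays
\begin{equation}\label{eq:hedge}
  p_{ti}\ \propto\ \exp\Big(-\eta_t\sum_{s<t}\ell_{si}\Big).
\end{equation}
We use two elementary lemmas. Recall that a standard Gumbel variable has distribution function
$\exp(-e^{-x})$ and variance $\pi^2/6$.

\begin{lemma}[Gumbel-max identity]\label{lem:gumbel}
Let $G_1,\dots,G_N$ be independent standard Gumbel variables, let $x\in\re^N$, and put $W=\sum_ie^{x_i}$.
Then $\max_i(x_i+G_i)$ has the law of $\log W+G_1$, and it is attained at $i$ with probability $e^{x_i}/W$.
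\end{lemma}
\begin{proof}
The variables $e^{-x_i-G_i}$ are independent exponentials with rates $e^{x_i}$. Their minimum is therefore
exponential with rate $W$, and it is attained at $i$ with probability $e^{x_i}/W$.
\end{proof}

\begin{lemma}\label{lem:self}
Let $A,B\ge0$. If an algorithm has $R_{Ti^*}\le\sqrt{AQ_{Ti^*}}+B$ for every loss sequence, then
\eqref{eq:sb} implies
\begin{equation}\label{eq:self}
  \bar R_{Ti^*}\le\frac A\Delta+B+\sqrt{\frac{A(B+C)}{\Delta}}.
\end{equation}
\end{lemma}
\begin{proof}
Put $x=\sqrt{A\,\E[Q_{Ti^*}]}$. Jensen's inequality gives $\bar R_{Ti^*}\le x+B$, so \eqref{eq:sb} gives
$x(x-A/\Delta)\le A(B+C)/\Delta$. Hence $x\le A/\Delta+\sqrt{A(B+C)/\Delta}$.
\end{proof}

\subsection{Regret bound for decreasing Hedge}

The following theorem implies \eqref{eq:ito}.

\begin{theorem}\label{thm:main}
Let $p_t$ be given by \eqref{eq:hedge} with $\eta_t=\sqrt{8L/t}$. For every $T$, every $i^*$ and every loss
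sequence in $[0,1]^N$,
\begin{equation}\label{eq:path}
  R_{Ti^*}\le\sqrt{38\,L\,Q_{Ti^*}}+8L.
\end{equation}
Consequently, whenever \eqref{eq:sb} holds,
\begin{equation}\label{eq:main}
  \bar R_{Ti^*}\le\frac{64\log N}{\Delta}+7\sqrt{\frac{C\log N}{\Delta}}.
\end{equation}
\end{theorem}

\begin{proof}
Fix the loss sequence, and with it $p_1,\dots,p_T$. Put $r_{ti}=\ell_{ti^*}-\ell_{ti}$ and
$S_t=\sum_{s\le t}r_s$, so that $R_{Ti^*}=-\sum_tr_t^\top p_t$ and $p_{ti}\propto e^{\eta_tS_{t-1,i}}$.
Put $\beta_t=\sqrt{t/(8L)}$, so that $\beta_0=0$ and $\beta_t=1/\eta_t$ for $t\ge1$.

Draw $G_1,\dots,G_N$ as in Lemma~\ref{lem:gumbel}, once for all rounds, and write $\E_G$ for the expectation
over this draw. Let $Z_i=G_i-G_{i^*}$ and $Z=\max_iZ_i\ge0$, and define
\[
  F_t(x)=\E_G\Big[\max_i\,(x_i+\beta_tZ_i)\Big],\qquad
  I_t=\arg\max_i\,(S_{t-1,i}+\beta_tZ_i).
\]
By Lemma~\ref{lem:gumbel}, for $t\ge1$ we have $F_t(x)=\beta_t\log\sum_ie^{\eta_tx_i}$, and $I_t$ has
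distribution $p_t$.

We pass from $F_{t-1}(S_{t-1})$ to $F_t(S_t)$ in two steps. First, bounding the maximum in
$F_{t-1}(S_{t-1})$ from below by its term $i=I_t$, we get
\begin{equation}\label{eq:rate}
  F_t(S_{t-1})-F_{t-1}(S_{t-1})\le(\beta_t-\beta_{t-1})\,\E_G[Z_{I_t}].
\end{equation}
Second,
\begin{equation}\label{eq:loss}
  F_t(S_t)-F_t(S_{t-1})=\frac1{\eta_t}\log\sum_ip_{ti}e^{\eta_tr_{ti}}
  \le r_t^\top p_t+\eta_t\,\prob[I_t\ne i^*]+\ind\{t<8L\}.
\end{equation}
For $t<8L$, this holds because the middle expression is at most $\max_ir_{ti}\le r_t^\top p_t+1$.
For $t\ge8L$ we have $\eta_t\le1$, and it follows from $\log u\le u-1$, from $e^y\le1+y+y^2$ on $[-1,1]$, and
from $\sum_ip_{ti}r_{ti}^2\le1-p_{ti^*}$.

Sum \eqref{eq:rate} and \eqref{eq:loss} over $t\le T$. We have $F_0(S_0)=0$, and $F_T(S_T)\ge0$ because the
term $i=i^*$ of the maximum is zero. Since $Z_{I_t}=0$ when $I_t=i^*$, and $Z_{I_t}\le Z$ otherwise, we obtain
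\[
  R_{Ti^*}\le8L+\E_G\Bigg[\sum_{t\le T:\ I_t\ne i^*}\big(\eta_t+(\beta_t-\beta_{t-1})Z\big)\Bigg].
\]
Let $M$ be the number of terms in this sum, so that $\E_G[M]=Q_{Ti^*}$. For each draw of $G$, the summand
decreases with $t$. The sum is therefore at most
\[
  \sum_{t=1}^M\big(\eta_t+(\beta_t-\beta_{t-1})Z\big)\le2\sqrt{8LM}+\beta_MZ=(16L+Z)\sqrt{\frac M{8L}}.
\]
By Lemma~\ref{lem:gumbel} with $x=0$, the variable $Z-L=(\max_iG_i-L)-G_{i^*}$ is a difference of two
(dependent) standard Gumbel variables. It thus has mean $0$ and variance at most
$4\cdot\pi^2/6<7<15L^2$. Hence $\E_G[(16L+Z)^2]\le(17^2+15)L^2=304L^2$, and the Cauchy--Schwarz inequality gives
\[
  R_{Ti^*}\le8L+\sqrt{304L^2\cdot\frac{Q_{Ti^*}}{8L}},
\]
which is \eqref{eq:path}.

Finally, apply Lemma~\ref{lem:self} with $A=38L$ and $B=8L\le8L/\Delta$. The result is at most
$(38+8+\sqrt{304})L/\Delta+\sqrt{38CL/\Delta}$, which proves \eqref{eq:main}.
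\end{proof}

\begin{remark}
The perturbation belongs to the analysis only, and it is drawn after the losses are fixed.
Inequality \eqref{eq:path} is deterministic, so it holds on every realization of a random or adaptive environment.
\end{remark}

\begin{remark}
Comparing the two expressions for $F_t(S_{t-1})$ shows that $\E_G[Z_{I_t}]$ is the entropy of $p_t$.
Thus \eqref{eq:rate} is the same penalty as in the earlier proofs. The entropy is not bounded by any multiple of
$1-p_{ti^*}$, and this is the source of their tail sums. Before averaging, however, we have the linear bound
$Z_{I_t}\le Z\,\ind\{I_t\ne i^*\}$, with the same factor $Z$ in every round.
\end{remark}

\subsection{Regret bound for adaptive Hedge}

The other class of algorithms considered by \citet{ito2021} is covered by Lemma~\ref{lem:self} as well,
through the observation made there that second-order quantities are at most $Q_{Ti^*}$.

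\begin{corollary}\label{cor:second}
Let $V$ be either $\sum_t\sum_ip_{ti}(\ell_{ti}-\ell_t^\top p_t)^2$ or $\sum_t(\ell_t^\top p_t-\ell_{ti^*})^2$.
If an algorithm has $R_{Ti^*}\le\sqrt{AV}+B$ for every loss sequence, then \eqref{eq:sb} implies \eqref{eq:self}.
\end{corollary}
\begin{proof}
The two choices of $V$ add up to $\sum_t\sum_ip_{ti}(\ell_{ti}-\ell_{ti^*})^2\le Q_{Ti^*}$.
Apply Lemma~\ref{lem:self}.
\end{proof}

Bounds of these two kinds are due to \citet{cesa2007} and \citet{gaillard2014}, respectively.
Taking $A=16L$ and $B=3L$ gives exactly the bound for adaptive Hedge in Corollary~1 of \citet{ito2021}.

\begin{remark}\label{rem:constant}
Theorem~4 in the arXiv version of \citet{ito2021} has $2\Delta$ in place of $\Delta$ under the root in
\eqref{eq:self}. This is an arithmetic slip: the value of $\lambda$ chosen in its proof yields
\eqref{eq:self}, and Corollary~1 there agrees with \eqref{eq:self}.
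\end{remark}

\section{Regret lower bound}

To complete the characterization of the optimal rate, we prove Theorem~5 of \citet{ito2021} with an explicit
constant. The hard environment, whose gap is altered during an initial period, is taken from that paper.
The proof there distinguishes four cases and invokes a lower bound of \citet{mourtada2019}, which rests on
Fano's inequality. We make one choice of parameters and use the standard second-moment method for
multiple hypotheses \citep[see][Chapter~2]{tsybakov2009}, carried out in full below.

\begin{theorem}\label{thm:lower}
Let $\Delta\in(0,1/4)$, $N\ge4$, $T\ge4L$ and $C\ge0$. For every algorithm there are an expert $i^*$ and an
environment satisfying the $(i^*,\Delta,C,T)$ self-bounding constraint such that
\[
  \bar R_{Ti^*}\ge\frac1{72}\min\Bigg\{\frac{\log N}\Delta+\sqrt{\frac{C\log N}\Delta},\ \sqrt{T\log N}\Bigg\}.
\]
\end{theorem}

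\begin{proof}
Put
\[
  m=\max\Big\{\frac L{8\Delta^2},\frac C\Delta\Big\},\qquad
  n=\min\{T,\lfloor m\rfloor\},\qquad
  \gamma=\sqrt{\frac L{8n}}.
\]
Since $m\ge2L>2$, we have $n\ge\min\{T,m/2\}\ge L$, and so $\gamma<1/2$.
In environment $0$, all losses are independent Bernoulli variables of mean $1/2$.
Environment $i\in[N]$ differs only in that $\ell_{ti}$ has mean $1/2-\gamma$ for $t\le n$ and mean
$1/2-\Delta$ for $t>n$. Write $\E_i$ for expectation in environment $i$. There, every algorithm has
\[
  \bar R_{Ti}=\gamma\sum_{t\le n}\E_i[1-p_{ti}]+\Delta\sum_{n<t\le T}\E_i[1-p_{ti}].
\]
As $n\le m$, either $\gamma\ge\Delta$ or $n\Delta\le C$. In both cases \eqref{eq:sb} holds with $i^*=i$.

Fix $t\le n$. On the history before round $t$, the likelihood ratio of environment $i$ to environment $0$ is
$\Lambda_i=\prod_{s<t}\big(1+2\gamma(1-2\ell_{si})\big)$, and
$\E_0[\Lambda_i^2]=(1+4\gamma^2)^{t-1}\le e^{4\gamma^2n}=\sqrt N$. Therefore
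\[
  \sum_{i=1}^N\E_i[p_{ti}]=\E_0\Big[\sum_{i=1}^Np_{ti}\Lambda_i\Big]
  \le\E_0\Big[\Big(\sum_{i=1}^N\Lambda_i^2\Big)^{1/2}\Big]\le N^{3/4}\le\frac{3N}4.
\]
Summing over $t\le n$ and averaging over $i$, we find an $i^*$ with
$\sum_{t\le n}\E_{i^*}[1-p_{ti^*}]\ge n/4$. In environment $i^*$,
\[
  \bar R_{Ti^*}\ge\frac{\gamma n}4\ge\frac{\sqrt{nL}}{12}\ge\frac1{12}\min\big\{\sqrt{mL/2},\sqrt{TL}\big\}.
\]
It remains to note that
$\sqrt{mL/2}=\max\big\{\frac L{4\Delta},\sqrt{\frac{CL}{2\Delta}}\big\}
\ge\frac16\big(\frac L\Delta+\sqrt{\frac{CL}\Delta}\big)$.
\end{proof}

Since $Q_{Ti^*}\le T$, inequality \eqref{eq:path} also gives $R_{Ti^*}=O(\sqrt{T\log N})$ for $T\ge4L$.
Theorem~\ref{thm:main} thus matches both terms of the minimum in Theorem~\ref{thm:lower}.

\section{Discussion}

The learning rate of decreasing Hedge does not depend on the data. Nevertheless, \eqref{eq:path} bounds its
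regret as though the game had lasted only $Q_{Ti^*}$ rounds. Algorithms with second-order bounds share this
property, and it alone accounts for the square-root dependence on the corruption level.

Our treatment of the changing learning rate used only the concavity of $t\mapsto1/\eta_t$ and the second moment of
$Z$. The Gumbel law was needed to identify the algorithm with Hedge and to compute \eqref{eq:loss}.
The same counting argument therefore applies to any square-integrable perturbation for which an analogue of
\eqref{eq:loss} holds. Whether it can also shorten best-of-both-worlds analyses under bandit feedback, where
the perturbations in use are heavy-tailed, is a question we leave open.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2014)]{abernethy2014}
J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari.
Online linear optimization via smoothing.
In \emph{Conference on Learning Theory}, 2014. arXiv:1405.6076.

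\bibitem[Amir et~al.(2020)]{amir2020}
I.~Amir, I.~Attias, T.~Koren, R.~Livni, and Y.~Mansour.
Prediction with corrupted expert advice.
In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2002.10286.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesa2006}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Cesa-Bianchi et~al.(2007)]{cesa2007}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66:321--352, 2007.

\bibitem[Freund and Schapire(1997)]{freund1997}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting.
\emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem[Gaillard et~al.(2014)]{gaillard2014}
P.~Gaillard, G.~Stoltz, and T.~van Erven.
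A second-order bound with excess losses.
In \emph{Conference on Learning Theory}, 2014.

\bibitem[Honda et~al.(2023)]{honda2023}
J.~Honda, S.~Ito, and T.~Tsuchiya.
Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems.
In \emph{Algorithmic Learning Theory}, 2023.

\bibitem[Hutter and Poland(2005)]{hutter2005}
M.~Hutter and J.~Poland.
Adaptive online prediction by following the perturbed leader.
\emph{Journal of Machine Learning Research}, 6:639--660, 2005.

\bibitem[Ito(2021)]{ito2021}
S.~Ito.
On optimal robustness to adversarial corruption in online decision problems.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2109.10963.

\bibitem[Ito et~al.(2022)]{ito2022}
S.~Ito, T.~Tsuchiya, and J.~Honda.
Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs.
In \emph{Advances in Neural Information Processing Systems}, 2022.

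\bibitem[Kalai and Vempala(2005)]{kalai2005}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[Mourtada and Ga{\"\i}ffas(2019)]{mourtada2019}
J.~Mourtada and S.~Ga{\"\i}ffas.
On the optimality of the Hedge algorithm in the stochastic regime.
\emph{Journal of Machine Learning Research}, 20:1--28, 2019.

\bibitem[Shibukawa and Ito(2026)]{shibukawa2026}
Y.~Shibukawa and S.~Ito.
Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904, 2026.

\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wei and Luo(2018)]{wei2018}
C.-Y. Wei and H.~Luo.
More adaptive algorithms for adversarial bandits.
In \emph{Conference on Learning Theory}, 2018.

\bibitem[Zimmert and Seldin(2021)]{zimmert2021}
J.~Zimmert and Y.~Seldin.
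Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits.
\emph{Journal of Machine Learning Research}, 22(28):1--49, 2021.

\end{thebibliography}
\end{document}
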